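# The Cost of Team Optimality in Safe Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-agent dual policy iteration, due to Li and Azizan, reduces the cost of policy improvement from $O(C^n)$ to $O(Cn)$ per state, for $n$ agents with $C$ actions each. In exchange, it guarantees only an equilibrium and may miss the maximal controlled invariant set (CIS). We determine the cost of avoiding this loss, for every graph of interactions between the agents' dynamics. We define a quantity $W$ and show that the maximal CIS and exact joint policy improvement cost $O(nW)$ per state, under arbitrary shared constraints. Our main result is a matching unconditional lower bound, tight up to logarithmic factors for fixed $n$. It applies to every monotone reformulation of the safety Bellman equation, even one that recovers only a constant fraction of the feasible states. We have $W=C$ exactly for acyclic graphs. For local state spaces of size $2C$, the exponent of $C$ is the directed pathwidth plus one. For large local state spaces, it is the size of the largest strongly connected component, so a single ring of agents already costs $\Theta(C^n)$.

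## I. Introduction

Safe multi-agent reinforcement learning (MARL) with state-wise constraints has two tasks. The team must find the states from which it can remain safe forever, and it must maximize reward without leaving them. Li and Azizan [1] address both with agent-by-agent updates that inspect $O(Cn)$ joint actions per state. Their iteration converges to a Nash equilibrium for safety and a generalized Nash equilibrium for reward. They regard the maximal CIS as out of reach at this cost, and work with a *maximal identifiable* CIS instead.

This leaves open whether the sacrifice is necessary. If the dynamics is a black box, it is, because a single safe joint action can be hidden among $C^n$. That argument says little about physical teams. First, each agent usually drives its own subsystem, so the model has only $O(Cn)$ entries per state and can be read in full. Second, a subsystem is often influenced by only a few others. Third, an algorithm can share work between states, so a lower bound at one state does not give a lower bound per state.

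This paper studies the question in the tabular setting of [1]. We describe the coupling of the dynamics by a directed graph and place no restriction on the constraint. The contributions are as follows.

- We compute the maximal CIS, and each joint improvement step, at cost $O(nW)$ per state (Theorem 1). For acyclic graphs and local rewards, this upgrades both equilibrium guarantees of [1] to team optimality at the same cost per iteration.
- We prove that $W$ is optimal for every graph, among all systems of monotone equations with arbitrary auxiliary unknowns (Theorem 2). The bound also covers inner approximations.
- We give explicit games with binary actions and bounded local state spaces on which monotone systems of polynomial size per state recover only an exponentially small fraction of the feasible states (Theorem 3).
- For unrestricted algorithms, we give a weaker, conditional bound on complete graphs (Proposition 2).

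## II. Related Work

**Structured multi-agent planning** offers several ways to avoid enumerating joint actions. Bertsekas [2] introduces agent-by-agent policy iteration. He also gives an exact reformulation that stores partial joint actions, at the price of about $C^{n-1}$ auxiliary states per state. Li and Azizan [1] combine agent-by-agent updates with dual policy iteration [3] and discounted safety values [4]. Coordination graphs [5], [6] and locality methods [7] rely on value functions that factor, exactly or approximately. An arbitrary shared constraint gives no such factorization. Our upper bound is variable elimination in the style of the frontier algorithm for dynamic Bayesian networks [8], and we claim no novelty for that technique. Bridoux [9] uses pathwidth in a related upper bound for simulating parallel automata sequentially.

**Lower bounds for dynamic programming** are usually proved for monotone circuits. Nechiporuk [10] and Mehlhorn [11] bound the cost of computing many disjunctions that have small overlaps. Local dynamics generally produces large overlaps, which is why savings are possible. Bounds in terms of graph width are known for arithmetic circuits [12], tropical circuits [13], [14], and circuits representing join results [15]. The last work also combines random instances with graph searching. Conditional bounds for planning appear in [16].

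Our lower bound differs from these width bounds in three respects. First, the dynamics is fixed and may be preprocessed without limit. Second, we allow arbitrary monotone real operations and cyclic dependencies. Third, we allow inner approximations. The proof borrows the path argument of Karchmer and Wigderson [17], in its form for real values [18], and the uncrossing argument of Bienstock and Seymour [19].

## III. Exact Multi-Agent Dual Policy Iteration

This section sets up the problem and proves the upper bound. As in [1], a game has agents $\mathcal N=\{1,\dots,n\}$, a finite state space $\mathcal X$, joint actions $\mathcal U=\prod_j\mathcal U_j$, deterministic dynamics $f$, reward $r$, constraint function $h$, and discount factors $\gamma,\gamma_h\in(0,1)$. Each agent has $C\ge2$ actions.

The maximal CIS $\mathcal S_{\max}(h)$ consists of the states from which some action sequence keeps $h\ge0$ forever. It equals $\{V_h\ge0\}$, where $V_h$ is the unique solution of the safety Bellman equation

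$$V_h(x)=\gamma_h\min\Big\{h(x),\ \max_{u\in\mathcal U}V_h(f(x,u))\Big\}.\tag{1}$$

Indeed, (1) shows that $\{V_h\ge0\}$ is safe and controlled invariant, and iterating (1) from zero keeps the values on $\mathcal S_{\max}$ nonnegative. The team-optimal safe return is the solution of

$$V(x)=\max_{u:\,f(x,u)\in\mathcal S_{\max}}\{r(x,u)+\gamma V(f(x,u))\},\qquad x\in\mathcal S_{\max}.\tag{2}$$

### A. Problem Formulation

Let $G$ be a loopless directed graph on $\mathcal N$. Let $N[j]$ consist of $j$ and its in-neighbors. For $P\subseteq\mathcal N$, put $N[P]=\bigcup_{j\in P}N[j]$ and $\partial P=N[P]\setminus P$. Let $\Delta=\max_j|N[j]|$.

**Definition 1** (local dynamics). The dynamics is *$G$-local with local size $S\ge2$* if $\mathcal X=\mathcal X_0\times\mathcal X_1\times\dots\times\mathcal X_n$, with $|\mathcal X_j|\le S$ for $j\ge1$, and

$$f(x,u)=g(x_0,y_1,\dots,y_n),\qquad y_j=f_j(x_0,x_{N[j]},u_j)\in\mathcal X_j.$$

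Here $x_0$ is an environment state and $g:\mathcal X\to\mathcal X$ is arbitrary. The reward is *$G$-local* if $r(x,u)=r_0(x)+\sum_j r_j(x_0,x_{N[j]},u_j)$.

Since $\mathcal S_{\max}(h)$ depends only on where $h\ge0$, we take $h\in\{-1,1\}^{\mathcal X}$ in the next definition.

**Definition 2** (monotone system). A *monotone system of size $L$* has inputs $h(x)$, $x\in\mathcal X$, and $L$ unknowns ranging over a compact interval $I\supseteq[-1,1]$. Inputs and unknowns are called *nodes*. Each unknown $a$ has one equation

$$a=\varphi_a(b,c),$$

where $b,c$ are nodes and $\varphi_a:I^2\to I$ is nondecreasing in both arguments. Let $a(h)$ be the value of node $a$ in the greatest solution. Each state $x$ has a designated unknown $o_x$, and the system reports $\hat{\mathcal S}(h)=\{x:o_x(h)\ge0\}$. The system is *sound* if $\hat{\mathcal S}(h)\subseteq\mathcal S_{\max}(h)$ for all $h$, and *exact* if equality always holds.

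By Tarski's theorem [20], the greatest solution exists and dominates every *subsolution*, that is, every assignment with $a\le\varphi_a(b,c)$ for all unknowns. In particular, $a(h)$ is nondecreasing in $h$.

*Remark 1.* Maxima, minima and averages of many arguments split into binary operations. The definition therefore covers (1), the variant in [4], and the reformulation in [2]. It also covers any auxiliary Markov decision process or turn-based game whose Bellman equation depends monotonically on $h$. The size is the cost of one sweep through the equations, whether they are solved by value iteration or by policy iteration. The system may depend arbitrarily on $f$. It must be chosen before $h$, since otherwise it could simply store the answer.

### B. Coordination Cost

For an order $i_1,\dots,i_n$ of the agents, write $P_k=\{i_1,\dots,i_k\}$. For a set function $\psi$, let

$$\operatorname{width}(\psi)=\min_{\text{orders}}\ \max_{1\le k\le n}\psi(P_k).$$

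The width of $P\mapsto|\partial P|$ is the directed pathwidth $w$ of $G$ [21]. Let $\kappa$ be the size of the largest strongly connected component of $G$.

**Definition 3** (coordination cost). The *coordination cost* is $W=C\cdot\operatorname{width}(\Phi)$, where

$$\Phi(P)=\min_{P\subseteq Q\subseteq\mathcal N}S^{|\partial Q|}\,C^{|Q\setminus P|}.\tag{3}$$

**Proposition 1.**

1. $W=C$ if and only if $G$ is acyclic.
2. $W\le CS^{w}$, and $W\ge C^{w+1}$ if $S\ge C$.
3. $W\le C^{\kappa}$, with equality if $S\ge C^{n-1}$.

*Proof.* We have $\Phi(P)=1$ exactly when $\partial P=\varnothing$. This holds for all prefixes exactly when the order is topological, which proves part 1.

For part 2, the choice $Q=P$ gives the upper bound. If $S\ge C$, every term of (3) is at least $C^{|N[Q]|-|P|}\ge C^{|\partial P|}$.

For part 3, list the components consecutively in topological order. Completing the current component extends any nonempty prefix to a set $Q$ with $\partial Q=\varnothing$, and adds at most $\kappa-1$ agents. Conversely, in any order, let $P$ be the first prefix that meets a largest component. A set $Q\supseteq P$ either has $\partial Q\ne\varnothing$ or contains that whole component. If $S\ge C^{n-1}$, its term in (3) is at least $C^{\kappa-1}$ in both cases. ∎

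### C. Iteration Scheme

We let the agents move one at a time and discard each old coordinate once no remaining agent needs it. Table lookups and tuple operations are counted at unit cost.

**Theorem 1** (upper bound). For $G$-local dynamics:

1. There is an exact monotone system of size at most $nW|\mathcal X|$.
2. The maximal CIS can be computed in $O(nW|\mathcal X|)$ operations in total.
3. Safety policy improvement over the joint action space takes $O(nW|\mathcal X|)$ operations for all states together. So does constrained task policy improvement, if the reward is $G$-local.

*Proof.* Fix an order attaining $W$. For $0\le k\le n$, with $y$ as in Definition 1, define the layer

$$\mathcal L_k=\{(x_0,\,x_{N[P_k]},\,y_{\mathcal N\setminus P_k}):x\in\mathcal X,\ u\in\mathcal U\}.$$

Thus $\mathcal L_n$ is a copy of $\mathcal X$. For $k\ge1$, a vertex of $\mathcal L_k$ and an action of agent $i_k$ determine $y_{i_k}$, and hence a vertex of $\mathcal L_{k-1}$. Join the two by an edge labeled with that action. A vertex $(x_0,y)\in\mathcal L_0$ stands for the state $g(x_0,y)$. The path from $x$ with labels $u$ then ends at $f(x,u)$.

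For any $Q\supseteq P_k$, the vertex of $\mathcal L_k$ on this path is a function of

$$(x_0,\ x_{N[Q]},\ u_{Q\setminus P_k},\ y_{\mathcal N\setminus Q}).$$

This tuple takes at most $|\mathcal X|S^{|\partial Q|}C^{|Q\setminus P_k|}$ values, so $|\mathcal L_k|\le|\mathcal X|\Phi(P_k)$. The layered graph therefore has at most $nW|\mathcal X|$ edges, and a forward search builds it.

For part 1, give each vertex of $\mathcal L_1,\dots,\mathcal L_n$ the maximum of its successors' values, using $C-1$ binary equations. Give each state $x$ the value $\gamma_h\min\{h(x),v\}$, where $v$ is the value of its copy in $\mathcal L_n$. Eliminating the auxiliary unknowns yields (1). The number of equations is $|\mathcal X|+(C-1)\sum_{k\ge1}|\mathcal L_k|\le nW|\mathcal X|$.

For part 2, identify each vertex of $\mathcal L_0$ with the state in $\mathcal L_n$ for which it stands. Delete the states with $h<0$, and then repeatedly delete vertices with no remaining successor. The surviving states are those that start an infinite safe path. With a successor counter at each vertex, every edge is processed once.

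For part 3, compute maximum-weight paths by one backward pass. For safety, use edge weights zero and the current safety values as terminal values. For the task, use edge weights $r_j$, with terminal values $\gamma V^\pi$ on the current CIS and $-\infty$ outside it. The labels of an optimal path form a maximizing joint action. ∎

*Remark 2.* With these improvement steps, dual policy iteration treats the team as one agent. It converges by the one-agent case of [1, Theorems 1 and 2]. Its limiting values satisfy (1) and (2), so the limit is team-optimal. As in [1], each agent executes its own component of a deterministic state-feedback policy.

## IV. Lower Bounds

We now show that no monotone system can do substantially better than Theorem 1. The hard games involve only one decision.

### A. Structure of Monotone Systems

**Definition 4** (two-stage game). Let $\mathcal X=\{0,1\}\times Z$, where $Z=\prod_{j\ge1}\mathcal X_j$. From $(0,x)$, action $u$ leads to $(1,y)$ with $y_j=f_j(x_{N[j]},u_j)$. Every state $(1,y)$ is absorbing. Write

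$$A_j(\xi)=\{f_j(\xi,u_j):u_j\in\mathcal U_j\},\qquad R(x)=\prod_jA_j(x_{N[j]}).$$

A *flat* is a nonempty intersection of sets $R(x)$, where the intersection of the empty family is $Z$. Every flat is a product $B=\prod_jB_j$, and we call the $B_j$ its *sides*.

We use two families of constraints, both equal to $1$ on $\{0\}\times Z$. Under $h^y$, the only safe absorbing state is $(1,y)$. Under $h_x$, the unsafe states are exactly $\{1\}\times R(x)$. Then $(0,x)\notin\mathcal S_{\max}(h_x)$, while $(0,x)\in\mathcal S_{\max}(h^y)$ if and only if $y\in R(x)$.

**Definition 5** (recall). For a sound system, let $Y_x=\{y:(0,x)\in\hat{\mathcal S}(h^y)\}\subseteq R(x)$. Its *recall* is

$$\delta=\sum_x|Y_x|\Big/\sum_x|R(x)|.$$

This is the fraction of feasible first-stage states that the system reports, pooled over the constraints $h^y$. An exact system has $\delta=1$.

The first lemma shows that a small system builds all the sets $Y_x$ from a small stock of growth steps.

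**Lemma 1** (growth steps). Suppose that every chain of distinct flats has at most $m$ members, where $m\ge2$. For each sound system of size $L$, there is a family $\mathcal P$ of at most $2m^3L$ pairs of product sets with the following property. Whenever $y\in Y_x$, there are pairs $(D^1,B^1),\dots,(D^\ell,B^\ell)\in\mathcal P$ with

$$D^1=\{y\},\qquad y\in D^k\subseteq B^k\subseteq R(x),\qquad D^{k+1}\subseteq B^k,\qquad Y_x\subseteq B^\ell.\tag{4}$$

*Proof.* For a node $a$ and $y\in Z$, define

$$T_a(y)=\{x:a(h_x)<a(h^y)\},\qquad B_a(y)=\bigcap_{x\in T_a(y)}R(x).$$

If $y\notin R(x)$, then $h^y\le h_x$, so $x\notin T_a(y)$. Hence $B_a(y)$ is a flat containing $y$. For fixed $a$, the sets $T_a(y)$ are nested as $y$ varies. Thus $B_a(y)$ takes at most $m$ values.

Let $a$ be an unknown with arguments $b,c$. Monotonicity of $\varphi_a$ gives $T_a(y)\subseteq T_b(y)\cup T_c(y)$, and therefore

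$$D_a(y):=B_b(y)\cap B_c(y)\subseteq B_a(y).$$

Let $\mathcal P$ consist of the following pairs:

- $(\{y\},B_a(y))$, where $a$ is an input $h(1,y)$ that occurs in some equation;
- $(D_a(y),B_a(y))$, where $a$ is an unknown and $y\in Z$;
- $(B_a(y),B_a(y'))$, where $a$ is an unknown and $y,y'\in Z$.

There are at most $(2+m^3+m^2)L\le2m^3L$ such pairs.

Fix $x$ and $y\in Y_x$, and let $E=\{a:a(h_x)<a(h^y)\}$. By soundness, the output $o=o_{(0,x)}$ lies in $E$. The only input in $E$ is $h(1,y)$. We claim that this input can be reached from every node of $E$ by repeatedly passing to an argument within $E$.

Let $E'\subseteq E$ be the set of nodes where this fails. These nodes are unknowns, and their arguments lie in $E'$ or outside $E$. Assign $z_a=a(h^y)$ on $E'$ and $z_a=a(h_x)$ elsewhere. Then $z_a\ge a(h_x)$ at every node, and $z_b\ge b(h^y)$ at every argument $b$ of a node in $E'$. It follows that $z$ is a subsolution for the input $h_x$. Hence $z_a\le a(h_x)$ for all $a$, which forces $E'=\varnothing$.

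There is thus a sequence $a_1=h(1,y),a_2,\dots,a_t=o$ in $E$, each node an argument of the next. Since $x\in T_{a_k}(y)$, we have $B_{a_k}(y)\subseteq R(x)$. Take the pair $(\{y\},B_{a_1}(y))$, followed by $(D_{a_k}(y),B_{a_k}(y))$ for $k=2,\dots,t$.

Finally, let $y^*\in Y_x$ minimize $o(h^{y^*})$. For every $y'\in Y_x$ we have $x\in T_o(y^*)\subseteq T_o(y')$, so

$$y'\in B_o(y')\subseteq B_o(y^*)\subseteq R(x).$$

Appending the pair $(B_o(y),B_o(y^*))$ gives (4). ∎

The sets in (4) may shrink between growth steps, as happens when the system takes a minimum. The next lemma shows that shrinking cannot avoid an expensive step. It adapts the proof in [19] that recontamination does not help in graph searching.

**Lemma 2** (unavoidable step). Let $\psi$ be $\log\Phi$ or $P\mapsto|\partial P|$. Suppose that the sets $F_k\subseteq F'_k\subseteq\mathcal N$, $1\le k\le\ell$, satisfy $F_1=\varnothing$, $F_{k+1}\subseteq F'_k$ and $F'_\ell=\mathcal N$. Then there are $k$, $P\subseteq F'_k$ and $j\in P$ such that

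$$F_k\subseteq P\setminus\{j\},\qquad\psi(P)\ge\operatorname{width}(\psi).$$

*Proof.* Both functions are nonnegative and vanish at $\varnothing$. We first check that they are submodular. The coverage function $|N[Q]|$ is submodular. Hence so are $|\partial Q|=|N[Q]|-|Q|$ and $\rho(Q)=|\partial Q|\log S+|Q|\log C$. Moreover,

$$\log\Phi(P)=\min_{Q\supseteq P}\rho(Q)-|P|\log C.$$

If $Q,Q'$ are minimizers for $P,P'$, then $Q\cup Q'$ and $Q\cap Q'$ are admissible for $P\cup P'$ and $P\cap P'$. So $\log\Phi$ is submodular.

For $k=1,\dots,\ell$ in turn, add the elements of $F'_k\setminus F_k$ to $F_k$ one at a time, recording the set after each addition. Call the recorded sets $Q_1,\dots,Q_t$, and put $Q_0=\varnothing$. By induction, the latest set in this list after stage $k$ contains $F'_k$. Thus

$$Q_0=\varnothing,\qquad Q_t=\mathcal N,\qquad|Q_i\setminus Q_{i-1}|\le1.\tag{5}$$

It suffices to show that $\tau=\max_{i\ge1}\psi(Q_i)$ is at least $\operatorname{width}(\psi)$. We can then take for $P$ a maximizing set, and for $j$ the element just added to it.

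Among all sequences of this length that satisfy (5) and $\psi\le\tau$, choose one minimizing $\sum_i\psi(Q_i)$ and, subject to that, $\sum_i|Q_i|$. Replacing $Q_i$ by $Q_{i-1}\cup Q_i$ preserves (5), so $\psi(Q_{i-1}\cup Q_i)\ge\psi(Q_i)$. Submodularity gives $\psi(Q_{i-1}\cap Q_i)\le\psi(Q_{i-1})$. Replacing $Q_{i-1}$ by $Q_{i-1}\cap Q_i$ also preserves (5), so minimality forces $Q_{i-1}\subseteq Q_i$. The chosen sequence therefore lists the prefixes of an order, and $\operatorname{width}(\psi)\le\tau$. ∎

### B. A Matching Bound for Every Graph

We can now prove the main result. The idea is that under random local dynamics, an expensive growth step serves very few state-action pairs.

**Theorem 2** (optimality of the coordination cost). Let $G$ be any directed graph. Let $S=qC$ for an integer $q\ge2$, and put $K=\lceil\log_q(4nS^{\Delta+1})\rceil$. There is a $G$-local two-stage game with local size $S$ on which every sound monotone system with recall $\delta\ge K/C$ has size

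$$L\ \ge\ \frac{(\delta-K/C)^2}{2n^2\,8^n\,(2nK+1)^3K^{n+1}}\ W|\mathcal X|.\tag{6}$$

*Proof.* Write $[t]=\{1,\dots,t\}$. Let $\mathcal U_j=[C]$, $\mathcal X_j=[C]\times[q]$ and

$$f_j(\xi,u_j)=(u_j,\ H_j(\xi,u_j)),$$

where all entries $H_j(\xi,u_j)$ are independent and uniform in $[q]$. For each $x$, the map $u\mapsto y$ is a bijection onto $R(x)$. We select $H$ with two properties.

*Small overlaps.* The first property is:

$(\ast)$ For each $j$, a subset of $\mathcal X_j$ with more than $K$ elements lies in $A_j(\xi)$ for at most $K$ values of $\xi$.

Any $K+1$ given points lie in $A_j(\xi)$ for $K+1$ given values of $\xi$ with probability at most $q^{-(K+1)^2}$. By a union bound, $(\ast)$ fails with probability at most $n(S^{\Delta+1}/q^{K+1})^{K+1}\le1/4$.

*Few collisions.* Let $\mathcal I$ be the set of pairs $(P,j)$ with $j\in P$ and $C\Phi(P)\ge W$. Then $|\mathcal I|\le n2^{n-1}$. For $(P,j)\in\mathcal I$, define the signature

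$$\sigma_{P,j}(x,u)=\big(x_{N[P]},\ y_{(\mathcal N\setminus P)\cup\{j\}}\big).$$

For fixed $H$, let $c_{P,j}$ be the probability that two independent uniform samples $(x,u)$ and $(\tilde x,\tilde u)$ have the same signature.

Put $Q=\{i:x_{N[i]}=\tilde x_{N[i]}\}$. A collision requires $Q\supseteq P$, and a given set $Q$ occurs with probability at most $S^{-|N[Q]|}$. Condition on $x,\tilde x$, and average over $H,u,\tilde u$. The events $y_i=\tilde y_i$ are then independent, with probability $1/C$ for $i\in Q$ and $1/S$ for $i\notin Q$. Therefore

$$\mathbb E_H\,c_{P,j}\le\sum_{Q\supseteq P}S^{-|N[Q]|}\,C^{-|Q\setminus P|-1}\,S^{-(n-|Q|)}\le\frac{2^n}{S^nC\,\Phi(P)}\le\frac{2^n}{S^nW}.$$

By Markov's inequality, with probability at least $1/2$,

$$\sum_{(P,j)\in\mathcal I}c_{P,j}\le\frac{n4^n}{S^nW}.\tag{7}$$

Fix $H$ satisfying both $(\ast)$ and (7).

*Chains of flats.* Each side $B_j$ of a flat $B\ne Z$ is an intersection of one or more sets $A_j(\xi)$. Give it rank $|B_j|$ if $|B_j|\le K$. Otherwise give it rank

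$$2K+1-|\{\xi:B_j\subseteq A_j(\xi)\}|,$$

which lies between $K+1$ and $2K$ by $(\ast)$. A strictly smaller side has fewer elements and lies in strictly more of the sets $A_j(\xi)$, so it has strictly smaller rank. The sum of the ranks lies between $1$ and $2nK$. Lemma 1 thus applies with $m=2nK+1$ and gives a family $\mathcal P$.

*Counting.* Call $x$ *rich* if every coordinate projection of $Y_x$ has more than $K$ elements. If $x$ is not rich, then $|Y_x|\le KC^{n-1}$. Call $(x,u)$ *good* if $x$ is rich and $y\in Y_x$. A uniform pair is good with probability at least $\delta-K/C$.

For a product set $B$, let $F(B)=\{i:|B_i|>K\}$. Given a good pair, take the sequence (4). Apply Lemma 2 with $\psi=\log\Phi$, $F_k=F(D^k)$ and $F'_k=F(B^k)$. Richness ensures that $F'_\ell=\mathcal N$. We obtain $(D,B)\in\mathcal P$ and $(P,j)\in\mathcal I$ with

$$y\in D,\qquad B\subseteq R(x),\qquad F(D)\subseteq P\setminus\{j\},\qquad P\subseteq F(B).$$

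Given $(D,B)$ and $(P,j)$, property $(\ast)$ leaves at most $K$ choices of $x_{N[i]}$ for each $i\in P$. There are also at most $K$ choices of $y_i$ for each $i\notin P\setminus\{j\}$. So at most $K^{n+1}$ signatures are possible.

The good pairs assigned to $(P,j)$ consequently have at most $|\mathcal P|K^{n+1}$ distinct signatures. By the Cauchy–Schwarz inequality, any $t$ signatures have total probability at most $\sqrt{t\,c_{P,j}}$. Applying the same inequality again, and then (7), gives

$$\Big(\delta-\frac KC\Big)^2\le\Big(\sum_{\mathcal I}\sqrt{|\mathcal P|K^{n+1}c_{P,j}}\Big)^2\le n2^{n-1}\cdot2m^3LK^{n+1}\cdot\frac{n4^n}{S^nW}.$$

Since $|\mathcal X|=2S^n$, this is (6). ∎

**Corollary 1** (cost per state). Fix $G$ with $n\ge2$ and let $C\to\infty$. Over $G$-local dynamics with local size $S$, the worst-case size per state of the smallest exact monotone system is:

| Local size | Size per state |
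|---|---|
| any $S\ge2C$ | $W$, up to a factor $(\log C)^{O(1)}$ |
| $S\ge C^{1+\varepsilon}$, for fixed $\varepsilon>0$ | $\Theta(W)$ |
| $S=2C$ | $C^{w+1+o(1)}$ |
| $S\ge C^{n}$ | $\Theta(C^{\kappa})$ |

The lower bounds also hold for sound systems of any fixed positive recall.

*Proof.* Rounding $S$ down to a multiple of $C$ changes $W$ by a factor of at most $2^n$. We have $K=O(\log C)$ for all $q\ge2$, and $K=O(1)$ if $S\ge C^{1+\varepsilon}$. Now combine Theorems 1 and 2 with Proposition 1. ∎

### C. Large Teams with Few Actions

The denominator in (6) is exponential in $n$. We next give an explicit construction whose bound has only a polynomial denominator. In it, the direction in which an agent's input acts depends on its neighbors.

**Theorem 3** (explicit lower bound). Let $\mathbb F$ be a field with $C$ elements, and let $G$ be any directed graph. Consider the two-stage game with $\mathcal U_j=\mathbb F$, local states $x_j=(\alpha_j,\beta_j)\in\mathbb F\times\mathbb F^{N[j]}$, and

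$$y_j=\big(u_j,\ \beta_j+u_j\,\alpha_{N[j]}\big).$$

1. Every exact monotone system has size
$$L\ge\frac{C^{w+1}|\mathcal X|}{4(n+2)^3}.$$
2. Let $1\le p\le n$, and suppose that $|\partial P|\ge t$ whenever $|P|=p$. Then every sound monotone system of size $L$ has recall
$$\delta\le C^{p-1-n}+\frac{4(n+2)^3L}{C^{t+1}|\mathcal X|}.$$

*Proof.* Each $A_j(x_{N[j]})$ is a line, and any two of its points determine $\alpha_{N[j]}$ and $\beta_j$. The sides of a flat other than $Z$ are therefore lines or points. Lemma 1 applies with $m=n+2$.

Put $F(B)=\{j:|B_j|>1\}$. Say that $(D,B)$ *serves* $(x,y)$ if $y\in D\subseteq B\subseteq R(x)$. In that case $y$ has at most $C^{|F(D)|}$ possible values, and $B$ determines $\alpha$ on $N[F(B)]$. Moreover, $y$ and $\alpha$ determine $\beta$. So $(D,B)$ serves at most $C^{n-s}$ pairs, where

$$s=|N[F(B)]|-|F(D)|.$$

For an exact system, $Y_x=R(x)$. Apply Lemma 2 to (4), with $\psi(P)=|\partial P|$, $F_k=F(D^k)$ and $F'_k=F(B^k)$. Each of the $|Z|C^n$ pairs with $y\in R(x)$ is then served by a member of $\mathcal P$ with

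$$s\ge|N[P]|-(|P|-1)\ge w+1.$$

Hence $2(n+2)^3L\ge|Z|C^{w+1}$, which proves part 1.

For part 2, suppose that $y\in Y_x$ and $|Y_x|>C^{p-1}$. Then $|F(B^\ell)|\ge p$. The first pair in (4) with $|F(B^k)|\ge p$ has $|F(D^k)|\le p-1$, and so $s\ge t+1$. Consequently

$$\delta|Z|C^n\le|Z|C^{p-1}+2(n+2)^3L\,C^{n-t-1}.$$

Dividing by $|Z|C^n$ completes the proof. ∎

### D. Unrestricted Algorithms

Theorems 2 and 3 do not cover algorithms that use cancellation or that choose their equations after reading $h$. The agent-by-agent iteration of [1] is of the second kind. For such algorithms we have only the following simple reduction.

**Proposition 2.** Fix $n$ and $t\ge1$, and let $G$ be complete. Suppose that an algorithm computes $\mathcal S_{\max}$ from the tables of $f_j$, $g$ and $h$ in time $O(C^t|\mathcal X|)$. Then a clique of size $2n$ in a simple graph on $C$ vertices can be detected in time $O(C^{n+t})$.

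*Proof.* Use a two-stage game. The actions are the vertices of the graph, and the local states are the vertices together with an isolated symbol $\bot$. Put $y_j=u_j$ if $u_j$ is adjacent to all of $x_1,\dots,x_n$, and $y_j=\bot$ otherwise. In either stage, call a state safe if its $n$ entries form an $n$-clique of the graph. Some state $(0,x)$ lies in $\mathcal S_{\max}$ exactly when a $2n$-clique exists. There are $2(C+1)^n$ states, and the tables take $O(C^{n+1})$ time to write. ∎

For $n$ divisible by three, the matrix multiplication algorithm for this clique problem has exponent $2n\omega/3$, where $\omega\ge2$ is the matrix multiplication exponent [22]. Any $t<n/3$ would beat that algorithm even if $\omega=2$.

## V. Examples

We apply the bounds to four kinds of teams.

**Independent robots** with an arbitrary collision constraint have $W=C$. Theorem 1 is a strict improvement on [1] even here. Take two agents with $x_j,u_j\in\{0,1\}$, dynamics $x_j'=x_ju_j$, and $h(x)=\min_j(2x_j-1)$. Under the policy that always plays $(0,0)$, no unilateral change improves any safety value. Agent-by-agent iteration that retains tied actions therefore stays at this policy and identifies the empty set. The maximal CIS is $\{(1,1)\}$.

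**Platoons**, in which each vehicle is influenced only by vehicles ahead of it, are acyclic. With local rewards, each iteration of the team-optimal scheme costs $O(Cn)$ per state, however the constraint couples the vehicles.

**Rings** arise by adding one arc to a directed path. Every nonempty proper subset $Q$ has $\partial Q\ne\varnothing$, and the proper prefixes of the cyclic order have $|\partial P|=1$. Hence $W=\min\{CS,C^n\}$. For fixed $n$ and $S\ge C^n$, this one arc raises the optimal size per state from $\Theta(C)$ to $\Theta(C^n)$.

**Grids and expanders** are hard even with binary actions. Take $C=2$, bounded $\Delta$, and $S=2^{\Delta+1}$. By Theorems 1 and 3, the worst-case size per state is polynomial in $n$ if and only if $w=O(\log n)$. A square grid with two-way arcs has $w=\sqrt n$ and needs size $2^{\Theta(\sqrt n)}$ per state. On a bounded-degree expander, Theorem 3 applies with $p=\lfloor n/2\rfloor$ and $t=\Omega(n)$. Every sound system of polynomial size per state then has recall $2^{-\Omega(n)}$.

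## VI. Conclusion

We determined the size per state that a monotone Bellman formulation needs in order to recover the maximal CIS. For acyclic interactions and local rewards, the equilibrium guarantees of [1] improve to team optimality at the same cost per iteration. For every other graph, the worst-case size is superlinear in $C$, and on a ring it can match full enumeration of the joint actions. All bounds are tabular and leave the size of the state space untouched. Whether the same exponents can be beaten on sparse graphs by unrestricted algorithms remains open.

## References

[1] Z. Li and N. Azizan, "Safe multi-agent reinforcement learning with convergence to generalized Nash equilibrium," arXiv:2411.15036, 2024.

[2] D. Bertsekas, "Multiagent reinforcement learning: Rollout and policy iteration," *IEEE/CAA J. Autom. Sinica*, 2021.

[3] Z. Li, C. Hu, Y. Wang, Y. Yang, and S. E. Li, "Safe reinforcement learning with dual robustness," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2024.

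[4] J. F. Fisac et al., "Bridging Hamilton-Jacobi safety analysis and reinforcement learning," in *Proc. ICRA*, 2019.

[5] C. Guestrin, D. Koller, and R. Parr, "Multiagent planning with factored MDPs," in *Proc. NIPS*, 2001.

[6] S. Amaya-Corredor, M. Calvo-Fullana, and A. Jonsson, "Coordination graphs for constrained multi-agent reinforcement learning," arXiv:2606.02337, 2026.

[7] G. Qu and N. Li, "Exploiting fast decaying and locality in multi-agent MDP with tree dependence structure," arXiv:1909.06900, 2019.

[8] K. P. Murphy, "Dynamic Bayesian networks: Representation, inference and learning," Ph.D. dissertation, UC Berkeley, 2002.

[9] F. Bridoux, "Sequentialization and procedural complexity in automata networks," arXiv:1803.00438, 2018.

[10] E. I. Nechiporuk, "On a Boolean matrix," *Problemy Kibernetiki*, 1969.

[11] K. Mehlhorn, "Some remarks on Boolean sums," *Acta Informatica*, 1979.

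[12] B. Komarath, A. Pandey, and C. S. Rahul, "Graph homomorphism polynomials: Algorithms and complexity," arXiv:2011.04778, 2020.

[13] T. Korhonen, "Lower bounds on dynamic programming for maximum weight independent set," arXiv:2102.06901, 2021.

[14] K. Kluk and J. Nederlof, "Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width," arXiv:2512.23121, 2025.

[15] "A tractable circuit map for join queries," arXiv:2612.46474.

[16] K. Chatterjee, W. Dvořák, M. Henzinger, and A. Svozil, "Algorithms and conditional lower bounds for planning problems," arXiv:1804.07031, 2018.

[17] M. Karchmer and A. Wigderson, "Monotone circuits for connectivity require super-logarithmic depth," *SIAM J. Discrete Math.*, 1990.

[18] P. Hrubeš and P. Pudlák, "A note on monotone real circuits," *Inf. Process. Lett.*, 2018.

[19] D. Bienstock and P. Seymour, "Monotonicity in graph searching," *J. Algorithms*, 1991.

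[20] A. Tarski, "A lattice-theoretical fixpoint theorem and its applications," *Pacific J. Math.*, 1955.

[21] B. Yang and Y. Cao, "Digraph searching, directed vertex separation and directed pathwidth," *Discrete Appl. Math.*, 2008.

[22] J. Nešetřil and S. Poljak, "On the complexity of the subgraph problem," *Comment. Math. Univ. Carolinae*, 1985.
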